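# Correcting the Expert in the Loop: Causal Discovery from Independently Noisy Ancestral Answers Without Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expert-in-the-loop causal discovery asks an expert which of two variables causes the other and leaves the remaining decisions to the data. We determine how many of the expert's mistakes the data can correct. The expert answers once for each pair of $n$ variables and, independently across pairs, knows the answer with probability $\alpha>0$ and guesses otherwise. We assume that there are no latent confounders, and that a variable selection method finds the parents of a variable in any set of its non-descendants that contains them. We assume neither faithfulness nor sparsity. The expert gets order $(1-\alpha)n^2$ ancestral relations wrong. We construct an estimator that, in expectation, gets only $O((1-\alpha)\,n\log(2/\alpha)/\alpha^2)$ ancestral relations and $O((1-\alpha)n)$ parent sets wrong. For large $n$, both bounds are optimal up to constant factors in the worst case over graphs and selection methods. The key fact is that a directed acyclic graph (DAG) reproduced by the selection method is determined by its numbers of descendants. We prove weaker bounds for experts who also invent relationships, provided that their beliefs are acyclic or the true DAG is sparse, and we give finite-sample versions for linear Gaussian models. The estimators use exhaustive search and do not run in polynomial time.

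## 1 INTRODUCTION

Most causal diagrams in applied research are drawn by people, and people make mistakes. Ankan and Textor [2025] proposed to divide the work. A human or a language model states whether one variable causes another, directly or indirectly, and conditional independence (CI) tests decide which edges are needed. Their theory covers perfect tests and experts who never miss or reverse a true relationship. They then ask how good the expert must be when neither source is perfect, and study this question by simulation.

Two difficulties stand in the way of a theoretical answer:

1. **Expert errors accumulate.** Suppose that each answer is wrong independently with probability $p$, and that a method only adds edges the expert has proposed. In a complete DAG, the $i$-th variable gets the right parents with probability at most $(1-p)^{i-1}$. In expectation, at most $1/p$ parent sets are correct, however large the graph is.
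2. **The data need not identify the skeleton.** Under faithfulness, one can learn the Markov equivalence class first and consult the expert afterwards. But faithfulness alone gives no uniform finite-sample guarantee [Robins et al., 2003], and its quantitative version is restrictive [Uhler et al., 2013]. Without it, each of the $n!$ variable orders yields a DAG that fits the data, and these DAGs can have very different skeletons.

In this paper, we show that the two sources nevertheless correct each other. Although many DAGs fit the data, few of them have nearly the same ancestral relations. These relations therefore behave like the words of an error-correcting code, and the expert supplies a noisy copy of one word.

We assume throughout that the expert's random errors are independent and that variable selection succeeds on correct candidate sets (Section 2.1). We obtain the following results:

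1. For the noisy expert simulated by Ankan and Textor, a quadratic number of errors can be reduced to a linear number on every DAG, at every accuracy above chance. The expected fraction of wrong parent sets is at most a constant times the error probability of a single answer (Section 3.2).
2. For large $n$, these rates are minimax optimal over DAGs and selection methods, including their dependence on the accuracy (Section 3.3).
3. The expected number of reversed relations stays linear if the expert also invents relationships, as long as the expert's beliefs are acyclic or the true DAG has bounded average degree (Section 4).
4. The assumption on variable selection holds with exact tests for positive, causally minimal distributions. It also holds with logarithmically many samples for Gaussian models with bounded in-degree and edge strengths bounded away from zero. For well-conditioned Gaussian models with arbitrarily weak edges, an accurate expert with acyclic beliefs allows uniformly consistent estimation of the effects of most variables (Section 5).

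## 2 BACKGROUND

Let $V$ be a set of $n\ge2$ variables. For a DAG $H$ on $V$, we write $\mathrm{Pa}_H(X)$, $\mathrm{De}_H(X)$ and $\mathrm{Nd}_H(X)$ for the parents, descendants and non-descendants of $X$. None of these sets contains $X$. We write $X\prec_H Y$ if $Y\in\mathrm{De}_H(X)$. The *strong ancestral oracle* $\mathcal A_H$ answers $X\to Y$ for the pair $\{X,Y\}$ if $X\prec_HY$, answers $Y\to X$ if $Y\prec_HX$, and answers None otherwise.

We compare two DAGs through three sets:

- $\Delta(H,H')$ contains the pairs on which $\mathcal A_H$ and $\mathcal A_{H'}$ differ.
- $R(H,H')\subseteq\Delta(H,H')$ contains the *reversed* pairs, on which the two oracles give opposite arrows.
- $K(H,H')$ contains the variables whose parent sets differ.

The structural intervention distance [Peters and Bühlmann, 2015] is at most $(n-1)|K(H,H')|$, because the parents of a variable suffice to identify all its total effects.

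Logarithms are natural. The letters $C,c$ denote positive universal constants that may change between occurrences. We put
$$\psi(\alpha)=\log(2/\alpha)/\alpha^2 .$$

### 2.1 ASSUMPTIONS

The true causal structure is a DAG $G$ on $V$, without latent confounders. The data enter through a variable selection method.

**Definition 1.** *A* selector *is any map $\mathcal S$ that assigns a subset $\mathcal S(X,U)\subseteq U$ to each $X\in V$ and $U\subseteq V\setminus\{X\}$. A DAG $H$ is* stable *if*
$$\mathcal S(X,U)=\mathrm{Pa}_H(X)\quad\text{whenever}\quad \mathrm{Pa}_H(X)\subseteq U\subseteq \mathrm{Nd}_H(X).$$

Our only assumption on the data is that $G$ is stable. The selector may return anything when $U$ misses a parent or contains a descendant. Stability does not identify $G$, or even its skeleton. For example, with exact CI tests, a faithful collider $X\to Z\leftarrow Y$ has five stable DAGs: itself and four complete ones.

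**Definition 2.** *Let $\mathcal A$ assign one of the three answers to each pair, and let $0<\alpha\le1$. An* $\alpha$-expert for $\mathcal A$ *treats the pairs independently. With probability $\alpha$ it gives the answer of $\mathcal A$, and otherwise it gives a uniformly random answer. An answer that differs from that of $\mathcal A$ is a* slip.

For $\mathcal A=\mathcal A_G$, this is the noise model in the simulations of Ankan and Textor [2025]. We observe one answer per pair, so slips cannot be removed by asking again. Each of the two wrong answers has probability $q=(1-\alpha)/3$, and a slip has probability $p=2q$.

The expert's randomness is independent of the data. We therefore treat the selector as fixed and take expectations over the answers.

### 2.2 COUNTING AND TAIL BOUNDS

We use three elementary estimates. First, the number of nonnegative integer vectors indexed by $V$ with sum at most $j$ is
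$$\binom{n+j}{j}\le \big(e(1+n/j)\big)^j. \tag{1}$$
This also bounds the number of subsets of $V$ of size at most $j$. Second,
$$\big|\{z\in\mathbb Z^m:\|z\|_1\le s\}\big|\le 2^m\binom{m+s}{m}\le 2^{2m+s}. \tag{2}$$
Third, for $s>0$,
$$\sum_{z\in\mathbb Z^V}e^{-s\|z\|_1}\le(1+2/s)^n. \tag{3}$$

**Lemma 1.** *Let $0\le t\le1/4$, and let $Z$ be a nonnegative integer random variable with $\Pr(Z=k)\le(t(1+n/k))^k$ for all $k\ge1$. Then $\mathbb EZ\le12tn$.*

*Proof.* The base $t(1+n/k)$ is always at most $2tn$, and it is at most $1/2$ when $k\ge4tn$. Hence $\mathbb EZ\le4tn+2tn\sum_{k\ge1}k2^{1-k}=12tn$. □

## 3 CORRECTING THE EXPERT

Our estimator lets the stable DAGs compete for the expert's support. A union bound over all of them would cost $\log n!$, which is too much to say anything about parent sets at a fixed noise level. We need to count only the competitors near the truth.

### 3.1 THE STRUCTURE OF STABLE DAGS

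We first show that a parent set cannot change without a reversal at the same variable.

**Proposition 1.** *If $H$ and $H'$ are stable, every variable in $K(H,H')$ belongs to a reversed pair. In particular, $|K(H,H')|\le2|R(H,H')|$.*

*Proof.* Suppose that $X$ belongs to no reversed pair. Then $U=\mathrm{Pa}_H(X)\cup\mathrm{Pa}_{H'}(X)$ contains no descendant of $X$ in either DAG. Both parent sets therefore equal $\mathcal S(X,U)$. □

The next proposition is the basis of all our upper bounds. It gives three ways to identify a stable DAG by one integer per variable.

**Proposition 2.** *Let $H\ne H'$ be stable.*

*(a) Some $X\in K(H,H')$ has different numbers of descendants in $H$ and $H'$.*

*(b) For every linear order $\sigma$ of $V$, there is an $X$ for which the number of descendants that precede $X$ in $\sigma$ differs between $H$ and $H'$.*

*(c) Some $X$ has different numbers of children in $H$ and $H'$.*

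*Proof.* Write $K=K(H,H')\neq\emptyset$. The edges pointing into $V\setminus K$ are the same in both DAGs. Let $D(X)$ be the set of descendants of $X$ along these edges. Then
$$D(X)\subseteq\mathrm{De}_H(X)\cap\mathrm{De}_{H'}(X),\qquad D(X)\cap K=\emptyset .$$
Call $X\in K$ *$H$-last* if it has no $H$-descendant in $K$. Such variables exist, and they satisfy $\mathrm{De}_H(X)=D(X)$. Define *$H'$-last* in the same way.

No variable is both $H$-last and $H'$-last. Otherwise it would have the same non-descendants in both DAGs, and stability would give it the same parents. An $H$-last variable $X$ therefore has an $H'$-descendant in $K$, and hence also an $H'$-descendant $Y$ that is $H'$-last. Thus
$$\mathrm{De}_H(X)\subseteq\mathrm{De}_{H'}(X),\qquad Y\in\mathrm{De}_{H'}(X)\setminus\mathrm{De}_H(X). \tag{4}$$
This proves (a).

For (b), consider all variables that are $H$-last or $H'$-last, and let $X$ be the latest of them in $\sigma$. By symmetry, assume that it is $H$-last. The variable $Y$ in (4) then precedes $X$ in $\sigma$, so the two counts differ.

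For (c), suppose that all numbers of children agree. Let $W\supseteq K$ be a smallest set that is closed under taking parents in both DAGs. Variables outside $W$ have the same parents in both DAGs, so the numbers of children inside $W$ also agree. A sink $X$ of the induced graph $H[W]$ is therefore a sink of $H'[W]$. By stability, both its parent sets equal $\mathcal S(X,W\setminus\{X\})$. Hence $X\notin K$, and $W\setminus\{X\}$ contradicts the choice of $W$. □

Two special cases are classical. For $\mathcal S(X,U)=U$, the stable DAGs are the linear orders, and (b) is the Lehmer code [Lehmer, 1960]. If $\mathcal S(X,U)$ returns the neighbours of $X$ in $U$ in a fixed undirected graph, then (c) says that an acyclic orientation of that graph is determined by its out-degrees. Proposition 2 needs no common skeleton.

For the sharp bound at low noise, we also need to know where reversals can occur. Fix a topological order of $G$. For each $X$, list its ancestors from latest to earliest and its descendants from earliest to latest. Merge the two lists by alternating between them until one is exhausted and appending the rest. Let $L(X)$ be the resulting list of pairs $\{X,Y\}$. It depends only on $G$ and the chosen order.

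**Proposition 3.** *Let $H$ be any DAG, and let $\deg(X)$ be the number of pairs in $\Delta(G,H)$ that contain $X$. Every pair in $R(G,H)$ has an endpoint $X$ such that the pair is among the first $4\deg(X)$ entries of $L(X)$.*

*Proof.* Let $X\prec_GY$ and $Y\prec_HX$, and suppose that $X$ is the $i$-th listed ancestor of $Y$. Each ancestor $Z$ listed before $X$ satisfies $Z\not\prec_GX$. If $Z\not\prec_HY$, then $\{Z,Y\}\in\Delta(G,H)$. Otherwise $Z\prec_HX$, so $\{Z,X\}\in\Delta(G,H)$. Counting also $\{X,Y\}$, we get $i\le\deg(X)+\deg(Y)$.

The same argument with all arrows reversed bounds the position of $Y$ among the descendants of $X$. Merging the lists at most doubles a position, so the endpoint of larger degree has the stated property. □

### 3.2 LEARNING FROM A NOISY STRONG ORACLE

For distinct stable DAGs, define the set of *deciding pairs*
$$Q(H,H')=\begin{cases}\Delta(H,H')&\text{if }|\Delta(H,H')|\ge2|K(H,H')|,\\ R(H,H')&\text{otherwise.}\end{cases}$$
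We say that $H'$ *beats* $H$ if the expert agrees with $\mathcal A_{H'}$ on at least as many deciding pairs as with $\mathcal A_H$. Of any two distinct stable DAGs, at least one beats the other.

Algorithm 1 combines these comparisons by the selection rule of Birgé [2006]. It does not need to know $\alpha$.

> **Algorithm 1:** Correcting a noisy strong oracle.
>
> 1. Enumerate the stable DAGs.
> 2. For each stable $H$, let $\mathrm{rad}(H)$ be the largest $|\Delta(H,H')|$ among stable $H'$ that beat $H$, or $0$ if there are none.
> 3. Return a stable DAG $\hat G$ that minimizes $\mathrm{rad}$.

If $\hat G\ne G$, one of the two beats the other. Consequently,
$$|\Delta(G,\hat G)|\le\max\{\mathrm{rad}(G),\mathrm{rad}(\hat G)\}=\mathrm{rad}(G)\le Z_1+Z_2. \tag{5}$$
Here $Z_1$ and $Z_2$ are the largest values of $|\Delta(G,H)|$ among DAGs $H$ that beat $G$ in the first and second case of the definition of $Q$, respectively. An empty maximum is $0$.

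The following two propositions bound these quantities for an $\alpha$-expert for $\mathcal A_G$.

**Proposition 4.** *For every $\alpha$, we have $\mathbb EZ_1\le(4n/\alpha^2)\log(1+16/\alpha^2)$ and $Z_2\le2n$.*

*Proof.* The second bound follows from the definition of $Q$.

For the first, assign to each stable $H$ the vector $z$ with entries
$$z_X=|\mathrm{De}_H(X)|-|\mathrm{De}_G(X)|.$$
This map is injective by Proposition 2(a), and $\|z\|_1\le2k$ for $k=|\Delta(G,H)|$.

Score a deciding pair $+1$ if the expert agrees with $G$, $-1$ if it agrees with $H$, and $0$ otherwise. The scores are independent with mean $\alpha$. In the first case of $Q$, Hoeffding's inequality shows that $H$ beats $G$ with probability at most $e^{-\alpha^2k/2}$. By (3),
$$\mathbb E\,e^{\alpha^2Z_1/4}\le\sum_{H\text{ stable}}e^{-\alpha^2|\Delta(G,H)|/4}\le\sum_{z\in\mathbb Z^V}e^{-\alpha^2\|z\|_1/8}\le(1+16/\alpha^2)^n,$$
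where the term $H=G$ accounts for $Z_1=0$. Jensen's inequality completes the proof. □

**Proposition 5.** *If $p\le2^{-12}$, then $\mathbb EZ_1+\mathbb EZ_2\le Cpn$.*

*Proof.* If $H$ beats $G$, then at least half of the deciding pairs carry slips.

*First case.* Suppose that $\lceil Z_1/2\rceil=j\ge1$. Then some stable $H$ has $|\Delta(G,H)|\le2j$, has $|K(G,H)|\le j$, and has at least $j$ slips in $\Delta(G,H)$.

This $H$ is determined by the set $K=K(G,H)$ and the restriction of its vector $z$ to $K$. Indeed, two DAGs with the same set $K$ have the same parents outside $K$, so Proposition 2(a) separates them inside $K$. Since $\|z\|_1\le4j$, estimates (1) and (2) leave at most $(e(1+n/j))^j\,2^{6j}$ candidates. Each has the required slips with probability at most $4^jp^j$. Thus
$$\Pr(\lceil Z_1/2\rceil=j)\le\big(256\,e\,p\,(1+n/j)\big)^j,$$
and Lemma 1 gives $\mathbb EZ_1\le Cpn$.

*Second case.* Call the $i$-th entry of a list $L(X)$ *crowded* if it carries a slip and more than $i/128$ of the first $i$ entries carry slips. Let $M$ be the total number of crowded entries in all lists. Among the first $t$ entries of a list, at most $t/128$ slips are not crowded, as can be seen by considering the last such slip.

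Let $H$ beat $G$ in the second case, and put $k=|\Delta(G,H)|$. By Proposition 1, $k<2|K(G,H)|\le4|R(G,H)|$. Hence more than $k/8$ reversed pairs carry slips. By Proposition 3, these pairs lie in initial segments of total length at most $\sum_X4\deg(X)=8k$. Therefore
$$k/8<M+8k/128,$$
and so $Z_2\le16M$.

Let $B_i$ be the number of slips before position $i$ in a given list. By independence and Markov's inequality, position $i$ is crowded with probability
$$p\Pr(B_i>i/128-1)\le p\,e^{1-i/128}\,\mathbb Ee^{B_i}\le p\,e^{1-i/128+2pi}\le p\,e^{1-i/256}.$$
Summing over positions and lists gives $\mathbb EM\le256\,e\,pn$. □

These bounds yield our main result.

**Theorem 1.** *Let $\mathcal S$ be any selector and $G$ any stable DAG. Given an $\alpha$-expert for $\mathcal A_G$, Algorithm 1 satisfies*
$$\mathbb E|\Delta(G,\hat G)|\le C(1-\alpha)\psi(\alpha)\,n,\qquad \mathbb E|K(G,\hat G)|\le C(1-\alpha)\,n .$$

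*Proof.* For the first bound, combine (5) with Proposition 5 if $p\le2^{-12}$. Otherwise $1-\alpha$ is bounded away from zero, and Proposition 4 suffices. The second bound follows from the first and Proposition 1 if $\alpha\ge1/2$, and from $|K|\le n$ otherwise. □

For every fixed $\alpha>0$, the expected fraction of wrong ancestral relations is therefore $O(1/n)$. Neither source achieves this alone. A distribution without conditional independences leaves all $n!$ complete DAGs stable. Conversely, suppose that no data are available and that $G$ has independent, uniformly random edges from one half of $V$ to the other. Any estimator then gets each of these $\lfloor n^2/4\rfloor$ pairs wrong with probability at least $(1-\alpha)/2$.

### 3.3 OPTIMALITY

The following lower bounds apply to all estimators, including randomized ones that know $\mathcal S$ and $\alpha$.

**Theorem 2.** *Consider an $\alpha$-expert for $\mathcal A_G$.*

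*(a) For every $n\ge2$, there is a selector such that every estimator satisfies*
$$\max_{G\text{ stable}}\mathbb E|K(G,\hat G)|\ge(1-\alpha)\lfloor n/2\rfloor .$$

*(b) For every $n\ge n_0(\alpha)$, there is a selector such that every estimator satisfies*
$$\max_{G\text{ stable}}\mathbb E|\Delta(G,\hat G)|\ge c(1-\alpha)\psi(\alpha)\,n .$$

*Proof.* (a) Fix a matching with $\lfloor n/2\rfloor$ edges. Let $\mathcal S(X,U)$ return the partner of $X$ if it lies in $U$, and the empty set otherwise. Every orientation of the matching is stable. Choose one uniformly at random.

When the expert guesses on an edge, the answers carry no information about its direction. The parent set of each endpoint is then wrong with probability at least $1/2$, which proves (a). The same argument gives $\mathbb E|\Delta|\ge(1-\alpha)\lfloor n/2\rfloor/2$. This proves (b) whenever $\alpha$ exceeds a fixed positive constant.

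(b) It remains to treat small $\alpha$. Let $\ell$ be the largest even integer not exceeding $1/(300\alpha^2)$, and let $t=\lfloor\log\ell\rfloor$. Reserve disjoint sets $B_{j,i}$ of $t$ *base* variables each, for $1\le i,j\le\ell$. If $n\ge2\ell^2t+4\ell$, the remaining variables contain at least $n/(4\ell)$ disjoint blocks of the form
$$\mathbf X\cup\mathbf Y,\qquad \mathbf X=\{X_1,\dots,X_\ell\},\quad|\mathbf Y|=\ell .$$
Base variables and leftover variables have no parents. For each block, choose an independent uniform permutation $\pi$ and put
$$\mathrm{Pa}_G(X_j)=\{X_{j'}:\pi(j')<\pi(j)\}\cup B_{j,\pi(j)},\qquad \mathrm{Pa}_G(Y)=\mathbf X\quad(Y\in\mathbf Y).$$
All these DAGs are stable for the selector
$$\mathcal S(X_j,U)=U\cap\big(\mathbf X\cup B_{j,\,1+|U\cap\mathbf X|}\big),\qquad\mathcal S(Y,U)=U\cap\mathbf X,$$
which returns $\emptyset$ for all other variables. The reason is that a set $U$ between $\mathrm{Pa}_G(X_j)$ and $\mathrm{Nd}_G(X_j)$ contains exactly $\pi(j)-1$ members of $\mathbf X$.

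Fix a block. Changing its permutation changes the oracle on at most $\ell^2/2+2\ell t\cdot2\ell\le5\ell^2t$ pairs. Each such pair contributes a Kullback–Leibler divergence of $\alpha\log(1+\alpha/q)\le6\alpha^2$. The mutual information between $\pi$ and the answers is therefore
$$I\le30\alpha^2\ell^2t\le(\ell\log\ell)/10 .$$

Consider the pairs formed by a base variable and a member of $\mathbf Y$. Two permutations that differ in $h$ places disagree on $2th\ell$ such pairs. Let $\hat\pi$ be a permutation that is closest to $\hat G$ on these pairs. If $\hat\pi$ and $\pi$ differ in $h$ places, the triangle inequality shows that $\hat G$ gets at least $th\ell$ of these pairs wrong.

We use Fano's inequality for lists [Duchi and Wainwright, 2013]. It states that a list containing at most a fraction $f$ of the values of a uniform parameter misses the parameter with probability at least $1-(I+\log2)/\log(1/f)$. At most $\binom{\ell}{\ell/2}(\ell/2)!=\ell!/(\ell/2)!$ permutations agree with $\hat\pi$ in at least $\ell/2$ places. Hence, for small enough $\alpha$,
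$$\Pr(h>\ell/2)\ge1-\frac{I+\log2}{\log((\ell/2)!)}\ge\frac12 .$$
Each block contributes at least $t\ell^2/4$ expected errors. The total is at least $n\ell t/16\ge c\,\psi(\alpha)n$. □

The selector in (a) arises from independent pairs of correlated Gaussian variables, so that bound holds even under faithfulness. We do not claim that the selector used for small $\alpha$ in (b) arises from exact CI tests.

### 3.4 COMPARISON TO NOISY SORTING AND EXPERT-AIDED METHODS

When the stable DAGs are the linear orders, our problem is noisy sorting without resampling. Braverman and Mossel [2008] showed that a linear number of inversions is achievable. Mao et al. [2018] found the minimax rate $\min\{n/\gamma^2,n^2\}$ for comparisons that are correct with probability at least $1/2+\gamma$, with $\gamma$ bounded away from $1/2$. These are the closest earlier results. They rely on every pair being ordered, and the bipartite example after Theorem 1 shows that no linear bound holds for general partial orders. Theorem 1 says that variable selection restores the linear bound on every DAG. Theorem 2 shows that this generality costs a logarithmic factor at low accuracy.

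The family of DAGs induced by all variable orders is well studied, both for structure learning [Raskutti and Uhler, 2018] and geometrically [Morton et al., 2009, Mohammadi et al., 2018]. Sparsest-permutation methods assume that the true DAG has the fewest edges in this family. In Theorem 1, it may be any member.

Among methods with imperfect experts, Long et al. [2023] narrow down a given Markov equivalence class. Hiremath et al. [2025] use expert guesses to guide the sequence of CI tests. Vashishtha et al. [2025] argue for eliciting causal order and reduce the error per pair by asking about triplets. We know of no earlier bound that is linear in $n$ at a constant expert error rate and holds for arbitrary DAGs without faithfulness.

## 4 EXPERTS WHO INVENT RELATIONSHIPS

Ankan and Textor [2025] point out that experts tend to see causal relationships where none exist. Slightly extending their definition, we call $\mathcal A$ *$G$-compatible* if it agrees with $\mathcal A_G$ wherever $\mathcal A_G$ gives an arrow. We call it *acyclic* if its arrows form a DAG. Such an oracle may contain quadratically many invented relationships. The slips of an $\alpha$-expert come on top of these and can create cycles.

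### 4.1 ACYCLIC BELIEFS

Comparisons on all of $\Delta$ can now favour a wrong DAG. We instead test whether a candidate can defend its own ancestral relations against every variable order.

For a DAG $H$ and a linear order $\pi$, let
$$I(H,\pi)=\{(X,Y):X\prec_HY\text{ and }Y\text{ precedes }X\text{ in }\pi\}.$$
Let $a(H,\pi)$ count the pairs $(X,Y)\in I(H,\pi)$ for which the expert answers $X\to Y$.

> **Algorithm 2:** Correcting a noisy acyclic oracle, with $\alpha$ known.
>
> 1. Set $\theta=q+3\alpha/4$.
> 2. For each stable $H$, compute $T(H)=\max_\pi\big(\theta\,|I(H,\pi)|-a(H,\pi)\big)$.
> 3. Return a stable DAG $\hat G$ that minimizes $T$.

**Theorem 3.** *Let $G$ be stable. Given an $\alpha$-expert for any acyclic $G$-compatible oracle, Algorithm 2 satisfies*
$$\mathbb E|R(G,\hat G)|\le C\sqrt{1-\alpha}\;\psi(\alpha)\,n,\qquad\mathbb E|K(G,\hat G)|\le C\sqrt{1-\alpha}\;n .$$

*Proof.* Let $\sigma$ be a topological order of the oracle's arrows. It is also a topological order of $G$. Write $k(H)=|I(H,\sigma)|$, so that $|R(G,H)|\le k(H)$.

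Call a stable $H$ *lucky* if $a(H,\sigma)\ge(q+\alpha/2)k(H)$, and let $Z$ be the largest $k(H)$ among lucky DAGs. The DAG $G$ is lucky, with $k(G)=0$. If $\hat G$ is not lucky, then $\alpha k(\hat G)/4\le T(\hat G)\le T(G)$. Since $T(G)\ge0$, in both cases
$$|R(G,\hat G)|\le Z+4T(G)/\alpha. \tag{6}$$

*Bounding $Z$.* The oracle gives no arrow against $\sigma$, so $a(H,\sigma)$ is binomial with parameters $k(H)$ and $q$. By Proposition 2(b), $H$ is determined by a nonnegative integer vector with sum $k(H)$.

By Hoeffding's inequality, $H$ is lucky with probability at most $e^{-\alpha^2k(H)/2}$. As in Proposition 4, we obtain $\mathbb Ee^{\alpha^2Z/4}\le(1+8/\alpha^2)^n$, and hence $\mathbb EZ\le C\psi(\alpha)n$.

For small $p$, note that $q+\alpha/2=(1-q)/2$. A DAG with $k(H)=k\geq 1$ is therefore lucky with probability at most $2^kq^{(1-q)k/2}\le(4\sqrt q)^k$. Estimate (1) and Lemma 1 give $\mathbb EZ\le C\sqrt p\,n$ when $p$ is below a universal constant.

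*Bounding $T(G)$.* Let $G^+$ be the transitive closure of $G$. An order $\pi$ gives an acyclic orientation of the skeleton of $G^+$, and $I(G,\pi)$ is the set of edges it reverses. By the special case of Proposition 2(c), this set is determined by the vector $z$ of changes in out-degree. Moreover, $\|z\|_1\le2|I(G,\pi)|$.

The expert confirms each pair in $I(G,\pi)$ with probability $q+\alpha=\theta+\alpha/4$. Hoeffding's lemma gives
$$\mathbb E\exp\big(\alpha[\theta|I(G,\pi)|-a(G,\pi)]\big)\le e^{-\alpha^2|I(G,\pi)|/8}.$$
Summing over the distinct sets $I(G,\pi)$ and using (3), we get $\mathbb Ee^{\alpha T(G)}\le(1+32/\alpha^2)^n$. Hence $\mathbb ET(G)/\alpha\le C\psi(\alpha)n$.

For small $p$, let $J$ be the largest $j$ for which some set $I(G,\pi)$ has fewer than $4j$ pairs and exactly $j$ slips. Put $J=0$ if there is no such $j$. Since $\theta\le3/4$, a set with $j$ slips contributes at most $j-|I(G,\pi)|/4$ to the maximum defining $T(G)$. Thus $T(G)\le J$.

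We count the possible sets of $j$ slips in three steps:

1. Choose their set of at most $2j$ endpoints. By (1), there are at most $(e(1+n/(2j)))^{2j}$ choices.
2. Choose the part of $I(G,\pi)$ inside this set. It is determined by the out-degree changes in the induced subgraph of $G^+$, which have $\ell_1$-norm at most $8j$. By (2), there are at most $2^{12j}$ choices.
3. Choose the slips within this part, in at most $2^{4j}$ ways.

Each resulting set consists entirely of slips with probability $p^j$. Therefore
$$\Pr(2J=2j)\le\big(256\,e\sqrt p\,(1+n/(2j))\big)^{2j},$$
and Lemma 1 gives $\mathbb ET(G)\le C\sqrt p\,n$ when $p$ is below a universal constant.

Insert the low-noise bounds into (6) when $p$ is small, and the general bounds otherwise. This proves the first claim. The second follows as in Theorem 1. □

### 4.2 CYCLIC BELIEFS

If the beliefs themselves contain cycles, the order $\sigma$ is not available. For sparse DAGs, Proposition 2(c) replaces it.

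**Theorem 4.** *Let $G$ be stable with at most $dn$ edges, for a known integer $d\geq 1$. Run Algorithm 1 on the stable DAGs with at most $dn$ edges, with $R$ in place of both $Q$ and $\Delta$. Given an $\alpha$-expert for any $G$-compatible oracle, with $0<\alpha<1$, the output satisfies*
$$\tfrac12\mathbb E|K(G,\hat G)|\le\mathbb E|R(G,\hat G)|\le\frac{1+n\log(e(d+1))}{\log(1/\rho)},$$
*where $\rho=q+2\sqrt{q(q+\alpha)}<1$.*

*Proof.* By Proposition 2(c), the number of candidates is $M\le\binom{n+dn}{n}\le(e(d+1))^n$.

Every pair in $R(G,H)$ is ancestrally related in $G$, so the oracle is correct on it. The expert agrees with $G$ on such a pair with probability $q+\alpha$ and with $H$ with probability $q$. A Chernoff bound shows that $H$ beats $G$ with probability at most $\rho^{|R(G,H)|}$. Here $1-\rho=(\sqrt{q+\alpha}-\sqrt q)^2>0$.

Thus $\Pr(\mathrm{rad}(G)\ge s)\le\min\{1,M\rho^s\}$ for $s>0$, and integration gives $\mathbb E\,\mathrm{rad}(G)\le(1+\log M)/\log(1/\rho)$. The argument for (5) and Proposition 1 finish the proof. □

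As $\alpha\to1$, we have $\rho\to0$. For fixed $d$, the expected fraction of wrong parent sets therefore tends to zero uniformly in $n$.

## 5 SELECTORS FROM DATA

We now verify stability in three settings. None of them excludes cancellation between paths.

### 5.1 USING EXACT TESTS

A distribution is *causally minimal* for $G$ if it is Markov to $G$ but to no DAG obtained by deleting edges from $G$.

**Corollary 1.** *Suppose that the distribution has a strictly positive density with respect to a product measure and is causally minimal for $G$. Then $G$ is stable for*
$$\mathcal S(X,U)=\{W\in U:X\not\perp\!\!\!\perp W\mid U\setminus\{W\}\}.$$
*In particular, the assumption on the data in Theorems 1, 3 and 4 holds.*

*Proof.* This is the standard uniqueness argument for Markov boundaries [Pearl, 1988]. Let $A=\mathrm{Pa}_G(X)\subseteq U\subseteq\mathrm{Nd}_G(X)$. The Markov property gives $X\perp\!\!\!\perp U\setminus A\mid A$, so no variable outside $A$ is selected. If some $W\in A$ were not selected, the intersection property would give $X\perp\!\!\!\perp W\mid A\setminus\{W\}$. The edge $W\to X$ could then be deleted, contradicting minimality. □

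### 5.2 USING FINITE SAMPLES

Consider $N$ independent samples from a centred linear Gaussian model on $G$ with nonsingular covariance matrix $\Sigma$. Let $r$ and $\hat r$ denote population and sample partial correlations, and let $0<\delta<1$.

**Corollary 2.** *Let $d\geq 1$ and $0<\lambda\le1$ be known. Suppose that all in-degrees are at most $d$. Suppose also that $|r_{W,X\mid Z}|\ge\lambda$ for every edge $W\to X$ and every set $Z$ with $|Z|<2d$ and*
$$\mathrm{Pa}_G(X)\setminus\{W\}\subseteq Z\subseteq\mathrm{Nd}_G(X)\setminus\{W\}.$$
*If $N\ge C(d\log n+\log(1/\delta))/\lambda^2$, there is a selector computed from the sample for which $G$ is stable with probability at least $1-\delta$.*

The condition only asks that true edges are detectable given correct candidates. It holds with $\lambda=b/\kappa$ if all edge coefficients have absolute value at least $b$ and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

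*Proof.* Call a set $A\subseteq U$ with $|A|\le d$ *good* if, for every $A'\subseteq U$ with $|A'|\le d$ and every $W\in A\cup A'$,
$$\big|\hat r_{W,X\mid(A\cup A')\setminus\{W\}}\big|>\lambda/2\iff W\in A.$$
Two good sets coincide, as can be seen by testing each against the other. Let $\mathcal S(X,U)$ be the good set, or $\emptyset$ if there is none. Suppose that all partial correlations involving at most $2d+1$ variables are estimated with error below $\lambda/2$. Then $\mathrm{Pa}_G(X)$ is good whenever $\mathrm{Pa}_G(X)\subseteq U\subseteq\mathrm{Nd}_G(X)$, so $G$ is stable.

The singular values of an $N\times s$ standard Gaussian matrix lie within $\sqrt s+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ [Davidson and Szarek, 2001]. Put $\varepsilon=\lambda/6$. By a union bound over at most $n^{2d+1}$ sets, with probability at least $1-\delta$,
$$(1-\varepsilon)\Sigma_{SS}\preceq\hat\Sigma_{SS}\preceq(1+\varepsilon)\Sigma_{SS}\qquad\text{for all }|S|\le2d+1.$$
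These inequalities pass to Schur complements. If a $2\times2$ conditional covariance matrix is scaled to unit diagonal, each entry of its estimate is therefore off by at most $\varepsilon$. Hence $|\hat r-r|\le2\varepsilon/(1-\varepsilon)<\lambda/2$. □

### 5.3 ALLOWING ARBITRARILY WEAK EDGES

An edge that the expert knows about but the data cannot detect acts like an invented relationship. Theorem 3 therefore lets us drop the lower bound on edge strength.

**Corollary 3.** *Fix $n$, $\kappa$, $\delta$ and $\alpha$. There are a randomized estimator and constants $C'$ and $N_0$, depending only on $n,\kappa,\delta$, with the following property. Take any centred linear Gaussian DAG model whose covariance eigenvalues lie in $[1/\kappa,\kappa]$, any $N\ge N_0$, and an $\alpha$-expert for any acyclic $G$-compatible oracle. With probability at least $1-\delta$ over the sample and the randomization,*
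$$\mathbb E\,\big|\{X:\text{some total effect of }X\text{ is estimated with error above }C'/\sqrt N\}\big|\le C\sqrt{1-\alpha}\;n .$$

*Proof.* Implicit constants in this proof depend only on $n,\kappa,\delta$. The edge coefficients lie in $[-\kappa,\kappa]$ and the noise variances in $[1/\kappa,\kappa]$. The DAG models with parameters in these ranges form finitely many compact boxes. On each box, covariances and total effects are polynomials in the parameters, and the covariances are uniformly positive definite. Regression coefficients are thus uniformly Lipschitz in a fixed neighbourhood of these covariances.

Choose $\eta=O(N^{-1/2})$ such that $\|\hat\Sigma-\Sigma\|\le\eta$ with probability at least $1-\delta/2$. For a large constant $\Lambda$, draw $j$ uniformly from $\{1,\dots,\lceil n^2/\delta\rceil\}$ and put $\tau=\Lambda^j\eta$. There are at most $n^2/2$ edges. With probability at least $1-\delta/2$, no coefficient has absolute value in $(\tau/\Lambda,\tau]$. Assume that both events occur.

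Set all coefficients of absolute value at most $\tau$ to zero, and call the resulting DAG $G_\tau$. The covariance of this reduced model is within $O(\tau/\Lambda)$ of $\hat\Sigma$. Its total effects are within $O(\tau/\Lambda)$ of the true ones. Choose $\Lambda$, and then $N_0$, large enough that every sample regression coefficient is within $\tau/4$ of its population value in the reduced model.

Let $\mathcal S(X,U)$ regress $X$ on $U$ and keep the variables whose coefficients exceed $\tau/2$ in absolute value. Then $G_\tau$ is stable. The oracle is acyclic and $G_\tau$-compatible, so Theorem 3 bounds $\mathbb E|K(G_\tau,\hat G)|$ as required.

Finally, estimate the total effect of $X$ on $Y$ by zero if $Y\in\mathrm{Pa}_{\hat G}(X)$. Otherwise, use the coefficient of $X$ in the regression of $Y$ on $X$ and $\mathrm{Pa}_{\hat G}(X)$. For $X\notin K(G_\tau,\hat G)$, this is parent adjustment in the reduced model. Its error is $O(\tau)$, and $\tau\le\Lambda^{\lceil n^2/\delta\rceil}\eta=O(N^{-1/2})$. □

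The constant $C'$ grows very quickly with $n$, so this is a uniformity statement for fixed dimension. The bound on the fraction of exceptional variables does not depend on $n$.

## 6 CONCLUSIONS

Experts make too many errors for their answers to be used directly, and data without faithfulness leave too many DAGs open. We showed that the combination is much stronger than either source. If variable selection works on correct candidate sets, an expert who only makes independent random errors and is better than chance determines all but $O(n)$ ancestral relations in expectation. The accuracy needed to recover a given fraction of the parent sets depends on neither the size nor the density of the graph. The proofs use the expert's answers about indirect effects as redundancy, which gives a further reason to ask ancestral questions, as Ankan and Textor [2025] and Vashishtha et al. [2025] recommend.

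Our results have several limitations. The estimators ask about all pairs and search over up to $n!$ DAGs, so they establish what is statistically possible without providing a practical algorithm. The constants in the low-noise bounds are large. The guarantees concern expected totals and do not identify which parent sets are wrong. We exclude latent confounders, and apart from invented relationships we assume that the expert's errors are independent.

Three questions remain open. Can the rate of Theorem 1 be attained in polynomial time on arbitrary DAGs? Can the square root in Theorem 3 be removed? And does Theorem 4 hold without a bound on the number of edges?
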